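# How near-optimal can all maximal solutions of a hard 0–1 knapsack instance be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jooken, Leyman and De Causmaecker attribute the difficulty of their 0–1 knapsack instances in part to the fact that every inclusionwise maximal solution is near-optimal. We determine how far this property can be pushed. If all maximal solutions are within $\Delta$ of the optimum $z^*$, then an instance with $n$ items can be solved in $O(n^2(\Delta+1))$ arithmetic operations, however large its coefficients are. We prove a matching lower bound of $\Omega(n^2\Delta)$ states for algorithms that combine adaptive branching on items, dominance, valid inequalities with small coefficients and split cuts of any fixed rank. It holds for large $n$ and for $\Delta$ between a fixed power of $n$ and a small exponential in $n$. In this model and range, the worst case for relative gap $\rho$ is $\Theta(nz^*\min\{1,n\rho\})$, so there is a threshold at $\rho=1/n$. For a more basic set of bounds, we give instances with 4001 items and 64-bit coefficients that require more than $3\cdot10^{14}$ states.

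*Keywords:* Combinatorial optimization; 0–1 knapsack problem; Problem instance hardness; Lower bounds

## 1. Introduction

The leading exact solvers for the 0–1 knapsack problem enumerate partial solutions and discard them by dominance or by bounds. With $n$ items and capacity $c$ they need $O(nc)$ states, and usually far fewer. To build a hard instance, one must therefore defeat both ways of discarding a state.

Jooken, Leyman and De Causmaecker (2022) proposed instances that are very hard in practice, together with an explanation. Every inclusionwise maximal solution (IMS) of these instances is near-optimal, so that bounds can hardly tell solutions apart. The ratio guaranteed by their Theorem 1 is at best $1-1/m$, where $m$ is the size of one group of items. The hardness itself is established experimentally. This raises the question of how close to 1 the ratio can be while the instance remains provably hard.

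Let $\Delta$ be the difference between the optimum $z^*$ and the value of the worst IMS. We make the following contributions.

1. Every instance can be solved in $O(n^2(\Delta+1))$ operations, and a solution of value at least $z^*-\varepsilon\Delta$ can be found in $O(n^3/\varepsilon)$ operations (Theorems 1 and 2). Neither algorithm needs to know $\Delta$. Hence, near-optimality eventually makes an instance easier.
2. The bound $n^2\Delta$ is optimal up to a constant factor for algorithms based on item branching, dominance, small-coefficient inequalities and split cuts of fixed rank (Theorem 3). This holds for large $n$ and $n^C\le\Delta\le2^{\delta n}$, where $C$ and $\delta$ depend on the rank. In particular, $\Omega(nc)$ states can be necessary when all coefficients have $O(\log n)$ digits and the ratio is $1-1/n$. A ratio of $1-o(1/n)$ rules out hardness of order $nz^*$ in this range (Corollary 1).
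3. The constants in Theorem 3 are very large. For linear programming bounds with cardinality constraints and divisibility, we also prove an explicit lower bound for instances with 64-bit coefficients (Theorem 4).

Section 2 defines the problem and the class of algorithms, and Section 3 reviews earlier work. The instances are constructed in Section 4 and the main results are proven in Section 5. Section 6 contains the numerical example and Section 7 concludes.

## 2. Problem description

An instance consists of a capacity $c$ and $n$ items with profits $p_i$ and weights $w_i$. All are positive integers, and $\sum_iw_i>c$. The optimum is
$$z^*=\max\{p\cdot x:\ w\cdot x\le c,\ x\in\{0,1\}^n\}.$$
An *IMS* is a feasible set of items to which no further item can be added. The *IMS gap* $\Delta$ is $z^*$ minus the smallest profit of an IMS.

A *state* is a triple $\sigma=(F,W,P)$, where $F$ is the set of fixed items, and $W$ and $P$ are the weight and profit of some subset of $F$. The other items are *free*. A *completion* is a 0–1 vector $x$ on the free items with $W+w\cdot x\le c$.

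Let $K_0(\sigma)$ be the set of vectors $x$ on the free items, with entries in $[0,1]$, that satisfy

- $W+w\cdot x\le c$ and $P+p\cdot x\ge z^*+1$;
- every inequality $\alpha\cdot x\le\alpha_0$ with integer coefficients $|\alpha_i|\le\sqrt n$ that holds for all completions.

Let $K_{j+1}(\sigma)$ be the split closure of $K_j(\sigma)$ (Cook, Kannan, & Schrijver, 1990). This is the intersection, over all integer $(\alpha,\alpha_0)$ of any size, of the sets
$$\operatorname{conv}\{x\in K_j(\sigma):\ \alpha\cdot x\le\alpha_0\ \text{ or }\ \alpha\cdot x\ge\alpha_0+1\}.$$

**Definition 1.** A *certificate of rank $r$* is a set of states containing $(\emptyset,0,0)$, in which every state $\sigma=(F,W,P)$ has one of three labels.

- *Fathomed:* $K_r(\sigma)=\emptyset$.
- *Branched:* for some free item $i$, the set contains both children $(F\cup\{i\},W,P)$ and $(F\cup\{i\},W+w_i,P+p_i)$.
- *Dominated:* the set contains a different state $(F,W',P')$, fathomed or branched, with $W'\le W$ and $P'\ge P$.

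Its *size* is its number of states.

A certificate proves that no solution has a value above $z^*$. The optimum is supplied for free, the branching item may vary from state to state, and cuts cost nothing. Rank 1 already includes the linear programming bound, cover inequalities, the cardinality constraints of Martello and Toth (1997), and rounding the residual capacity by the greatest common divisor of the free weights.

The model does not include branching on general disjunctions. It also excludes solving an auxiliary integer program exactly, as some solvers do after surrogate relaxation.

## 3. Literature overview

***Combo*** (Martello, Pisinger, & Toth, 1999) combines dynamic programming with bounds. Pisinger (2005) and Jooken et al. (2022) designed benchmarks that are empirically hard for it. The recent solver ***RECORD*** (da Silva, de Queiroz, & Schouery, 2026) is faster on the second benchmark, but still leaves some of its instances unsolved.

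The closest lower bound is due to Chvátal (1980), whose model Definition 1 extends. He proved an exponential bound for branching with dominance and divisibility, using coefficients with $\Theta(n)$ digits. Gu, Nemhauser and Savelsbergh (1999) treated lifted cover inequalities. Jukna and Schnitger (2011) and Alekhnovich et al. (2011) obtained exponential bounds in related models with different pruning rules, again with long coefficients. Even weights and an odd capacity defeat plain dynamic programming with short coefficients, but one division removes that obstacle. We know of no earlier bound of order $nc$ that withstands adaptive branching, dominance and divisibility, and of none in terms of $\Delta$.

Furini, Ljubić and Sinnl (2017) find the worst IMS in time $O(nc)$, and Jooken, Leyman and De Causmaecker (2023) compute statistics of the IMSs in the same time. Both classify an IMS by its lightest missing item, an idea we use in Lemma 1. The value of the worst IMS is NP-hard to approximate within any constant factor (Ciccarelli, Furini, Pferschy, & Rener, 2026), so it matters that our algorithms do not use it.

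Outside Definition 1, the knapsack problem can be solved in time $\tilde O(n+w_{\max}^2)$ (Bringmann, 2024; Jin, 2024). When $p=w$, as in our instances, the bounds $O(nw_{\max})$ (Pisinger, 1999) and $\tilde O(n+c)$ (Bringmann, 2017) apply. Our lower bound therefore does not extend to all algorithms. These results do not imply Theorem 1, because $\Delta$ can be small while all coefficients are arbitrarily large.

## 4. Problem instance generator

We first give some intuition. All weights share a large common term, as in the decomposable knapsacks of Krishnamoorthy and Pataki (2009). A few slightly lighter items force all IMSs to have the same cardinality, which makes the IMS gap independent of the common term. Filling the knapsack exactly would require many congruences to hold at once. They are incompatible, but a fixed number of rounds of cuts cannot detect this. Finally, random offsets create many different partial sums.

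Fix an integer $r\ge0$ and put
$$\beta=\tfrac1{1000},\qquad\omega=10(r+1),\qquad D=120\,\omega/\beta,\qquad d=D^2.$$
In Sections 4 and 5, implied constants depend only on $r$. In statements about generated instances, $n$ is sufficiently large in terms of $r$.

The generator takes integers $n$, $R$ and $M$. We require $n^2\le R\le2^{\delta n}$, where $\delta=\delta(r)>0$ is fixed in the proofs of Lemmas 3 and 4. Put
$$m=\lfloor(n-1)/4^d\rfloor,\qquad N=4^dm,\qquad k=N/2,\qquad f=n-N,$$
so that $1\le f\le4^d$. Choose distinct primes $q_1,\dots,q_d$ in $[3N/D,6N/D]$, which exist by the prime number theorem. Let $Q=\prod_jq_j$ and $Q_j=Q/q_j$. Draw *offsets* $a_1,\dots,a_m$ independently and uniformly from $\{0,\dots,R-1\}$.

There are $N$ *regular* items $i=(\ell,v)$, one for each $1\le\ell\le m$ and each *type* $v\in\{0,1,2,3\}^d$. Define
$$u_i=Qa_\ell+\sum_{j=1}^dv_jQ_j,\qquad U=\sum_iu_i,\qquad t=\frac U2+\sum_{j=1}^dQ_j\Big\lfloor\frac{q_j}2\Big\rfloor .$$
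We require $M>(f+1)U$. Regular item $i$ has weight $M+u_i$. The other $f$ items are *fillers* of weight $M-U$. Every profit equals the corresponding weight, and
$$c=kM+t.$$

Summing over the types gives
$$\frac U2=\frac{4^d}2\,Q\sum_\ell a_\ell+\frac{3N}4\sum_jQ_j.\tag{1}$$
Thus $t$ is an integer, and $0<t\le U$ because $q_j/2\le3N/4$. We also have $Q\le n^d$ and $0\le u_i\le QR$, so $U\le NQR$.

## 5. Theoretical properties

Section 5.1 concerns arbitrary instances. The remaining subsections concern generated instances.

### 5.1. A small IMS gap makes an instance easy

Sort the items so that $w_1\ge\dots\ge w_n$. A state with $F=\{1,\dots,j\}$ has *level* $j$. It is *open* if
$$W\le c<W+w_{j+1}+\dots+w_n.$$
Let $L_\nu$ be the total profit of the last $\nu$ items. The first lemma shows that the profits of open states lie in a few short intervals.

**Lemma 1.** *Let $(F,W,P)$ be an open state of level $j$, and let $\nu$ be largest such that the last $\nu$ items weigh at most $c-W$. Then $0\le\nu<n-j$ and $z^*-\Delta\le P+L_\nu\le z^*$.*

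**Proof.** Openness gives $0\le\nu<n-j$. Add the last $\nu$ items to a subset of $F$ with weight $W$ and profit $P$. Item $n-\nu$ no longer fits, and every other missing item is at least as heavy. We have obtained an IMS of profit $P+L_\nu$. □

We apply this to the list algorithm of Nemhauser and Ullmann (1969).

**Theorem 1.** *Every instance can be solved in $O(n^2(\Delta+1))$ arithmetic operations. It has a certificate of rank 0, and hence of every rank, of size at most*
$$1+\min\{n(n+1)(\Delta+1),\ 2n(z^*+1),\ 2n(c+1)\}.$$

**Proof.** Start with the list $\mathcal L_0=\{(\emptyset,0,0)\}$. To obtain $\mathcal L_j$, branch every state of $\mathcal L_{j-1}$ on item $j$. Discard the children with $W>c$. If all free items fit into a child, record that completion and discard the child. In both cases $K_0$ is empty. Let $\mathcal L_j$ consist of the undominated open children. The list $\mathcal L_n$ is empty, the best recorded solution is optimal, and the generated states form a certificate.

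The states of $\mathcal L_j$ have distinct profits and distinct weights. By Lemma 1,
$$|\mathcal L_j|\le\min\{(n-j)(\Delta+1),\ z^*+1,\ c+1\}.$$
At most $1+2\sum_{j<n}|\mathcal L_j|$ states are generated. If the lists are kept sorted by weight, each level requires one merge in linear time. □

Even when $\Delta$ is large, the optimum can be approximated on the scale of $\Delta$ in polynomial time. The guarantee below is a differential one (Demange & Paschos, 1996), with the worst IMS in place of the worst feasible solution. An ordinary approximation scheme would need precision $\varepsilon\Delta/z^*$, which can be exponentially small. The proof adapts interval partitioning (Sahni, 1977).

**Theorem 2.** *For $0<\varepsilon\le1$, a solution of value at least $z^*-\varepsilon\Delta$ can be found in $O(n^3/\varepsilon)$ arithmetic operations.*

**Proof.** Replace the dominance step above as follows. Compute $\nu$ and $V=P+L_\nu$ for each open child. One scan suffices, since $\nu$ is monotone in $W$. Divide the range between the smallest and largest $V$ into $\lceil n/\varepsilon\rceil$ equal intervals, using one interval if the two coincide. For each $\nu$ and each interval, keep one child of least weight.

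By Lemma 1, the range has length at most $\Delta$. A removed child is thus replaced by one of no greater weight, whose profit is smaller by at most $\varepsilon\Delta/n$. Over $n$ levels, the best attainable value falls by at most $\varepsilon\Delta$. Each list has at most $n\lceil n/\varepsilon\rceil$ states. □

### 5.2. Near-optimal solutions of the generated instances

**Lemma 2.** *Every IMS has exactly $k$ items and value at least $kM-fU\ge c-(f+1)U$. Moreover, $z^*\le c-1$.*

**Proof.** Any $k+1$ items weigh at least $(k+1)M-fU>kM+U\ge c$. Any $k$ items that include a filler weigh at most $kM<c$, and every smaller set extends to such a set. This proves the first statement.

Suppose that a set $S$ has weight $c$. It then consists of $k$ regular items, and $\sum_{i\in S}u_i=t$. Define the integers
$$y_j=\sum_{(\ell,v)\in S}\Big(v_j-\frac32\Big)=\sum_{(\ell,v)\in S}v_j-\frac{3N}4.$$
Reduce $\sum_{i\in S}u_i=t$ modulo $q_j$ and use (1). Since $Q_j$ is invertible modulo $q_j$, we obtain $y_j\equiv\lfloor q_j/2\rfloor$. Hence $|y_j|\ge\lfloor q_j/2\rfloor\ge N/D$ and $\sum_jy_j^2\ge N^2$.

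On the other hand, the $d$ vectors $(v_j-3/2)_{(\ell,v)}\in\mathbb R^N$ are orthogonal, each with squared length $5N/4$. Bessel's inequality, applied to the indicator vector of $S$, gives
$$\sum_jy_j^2\le\frac{5N}4\cdot\frac N2<N^2,$$
a contradiction. □

### 5.3. Irregularity of the weights

An algorithm chooses which items to fix, so we need properties shared by all large sets of items. Write $\|x\|$ for the distance from a real number $x$ to the nearest integer, and $|\cdot|$ for Euclidean length.

**Lemma 3.** *With probability $1-o(1)$, the following holds for all real $\tau,\mu$ with $|\tau|\le\beta$: at most $m/5$ indices $\ell$ satisfy*
$$\|\tau a_\ell+\mu\|<\beta\min\{1,R|\tau|\}.$$

**Proof.** We may assume $\tau>0$. First fix $\tau\in[1/R,\beta]$ and $\mu$. For $0\le a<R$, the numbers $\tau a+\mu$ come within $2\beta$ of at most $\tau R+2\le3\tau R$ integers. Each of these integers accounts for at most $4\beta/\tau+1$ values of $a$. Thus
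$$\Pr\big(\|\tau a_\ell+\mu\|\le2\beta\big)\le3(4\beta+\tau)\le15\beta.$$
This event occurs for at least $m/10$ indices with probability at most $(150e\beta)^{m/10}\le2^{-m/10}$.

Take a grid of $O(R)$ pairs that approximates every $\tau\in[1/R,\beta]$ within $\beta/(2R)$, and every $\mu$ modulo 1 within $\beta/2$. Requiring $\delta\le4^{-d}/40$ gives $R\le2^{m/20}$, so a union bound over the grid applies. Moving to a grid point changes $\tau a_\ell+\mu$ by at most $\beta$. With probability $1-o(1)$, therefore, every $\tau\in[1/R,\beta]$ and every $\mu$ have at most $m/10$ indices with $\|\tau a_\ell+\mu\|<\beta$.

Taking $\tau=1/R$ shows that an open interval of length $2\beta R$ contains at most $m/10$ offsets. For $0<\tau<1/R$, the condition in the lemma confines $a_\ell$ to at most two such intervals. □

From now on we fix offsets with this property. For a regular item $i=(\ell,v)$ and a set $G$ of regular items, put
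$$b_i=(1,v,a_\ell)\in\mathbb Z^{d+2},\qquad g_i=(1,v,a_\ell/R),\qquad A_G=\sum_{i\in G}g_ig_i^{\mathsf T}.$$
Note that $|g_i|^2\le B:=9d+2$. Part (b) of the next lemma uses the Fourier method for concentration functions (Halász, 1977).

**Lemma 4.** *Let $G$ be any set of at least $N/3$ regular items.*

*(a) The smallest eigenvalue of $A_G$ is $\Omega(n)$.*

*(b) Let $x_i$, $i\in G$, be independent 0–1 variables with means in $[1/4,3/4]$. Then every value of $\sum_{i\in G}x_ib_i$ has probability $O(n^{-(d+2)/2}/R)$.*

*(c) There is a linear map $(s_0,s_1)\mapsto h\in\mathbb R^G$ such that*
$$\sum_ih_i=s_0,\qquad\sum_ih_iu_i=s_1,\qquad\max_i|h_i|=O\Big(\frac{|s_0|+|s_1|/(QR)}n\Big).$$

**Proof.** For $(\mu,\xi,\theta)\in\mathbb R\times\mathbb R^d\times\mathbb R$, put $\varphi_i=(\mu,\xi,\theta)\cdot b_i$ and $\Phi=\sum_{i\in G}\|\varphi_i\|^2$. We first bound $\Phi$ from below.

Fix $j$ and partition the regular items into $N/4$ quadruples whose members differ only in $v_j$. At least $(N/3-N/4)/3=N/36$ quadruples contain two items of $G$. The two values of $\varphi_i$ differ by $s\xi_j$ for some $s\in\{1,2,3\}$, and $\|s\xi_j\|\ge\|6\xi_j\|/6$. Hence $\Phi=\Omega(n\|6\xi_j\|^2)$.

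Next let $\psi(\theta)=\min_{1\le s\le1000}\|s\theta\|$, which is at most $\beta$ by Dirichlet's approximation theorem. Choose $s$ attaining the minimum, and write $s\theta\equiv\tau\pmod1$ with $|\tau|=\psi(\theta)$. Some type has at least $m/3$ items in $G$. For these items,
$$\|\varphi_i\|\ge\beta\|s\varphi_i\|=\beta\|\tau a_\ell+\mu'\|$$
with a common $\mu'$. By Lemma 3, at least $2m/15$ of them satisfy $\|\varphi_i\|\ge\beta^2\min\{1,R\psi(\theta)\}$. Averaging our $d+1$ bounds gives
$$\Phi\ge\kappa n\Big(\sum_j\|6\xi_j\|^2+\min\{1,R\psi(\theta)\}^2\Big),\tag{2}$$
where $\kappa>0$ depends only on $d$.

(a) Let $y=(\mu,\xi,\eta)$ have length at most $1/12$, and put $\theta=\eta/R$. Then $\|6\xi_j\|=6|\xi_j|$ and $\psi(\theta)=|\theta|$. By (2),
$$y^{\mathsf T}A_Gy\ge\Phi\ge\kappa n(|\xi|^2+\eta^2).$$
For each $i$ we also have $\mu^2\le2(y\cdot g_i)^2+2B(|\xi|^2+\eta^2)$. Summing over $G$ gives $n\mu^2=O(y^{\mathsf T}A_Gy)$. The claim follows by homogeneity.

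(b) A 0–1 variable with mean $q\in[1/4,3/4]$ has a characteristic function whose modulus at $2\pi\varphi$ is
$$\sqrt{1-4q(1-q)\sin^2\pi\varphi}\le e^{-\|\varphi\|^2}.$$
By Fourier inversion, every value has probability at most $\int_{[0,1]^{d+2}}e^{-\Phi}$.

Split the integrand into two factors $e^{-\Phi/2}$. By convexity, the first is at most $|G|^{-1}\sum_ie^{-|G|\|\varphi_i\|^2/2}$. Its integral over $\mu$ is $O(n^{-1/2})$ for all $\xi$ and $\theta$. Bound the second factor by (2), which does not involve $\mu$. Each $\xi_j$ then contributes $O(n^{-1/2})$, and $\theta$ contributes at most
$$e^{-\kappa n/2}+\sum_{s=1}^{1000}\int_0^1e^{-\kappa nR^2\|s\theta\|^2/2}\,d\theta=O\Big(\frac1{R\sqrt n}\Big).$$
The last estimate holds if $\delta\le\kappa/2$, which is our only other requirement on $\delta$.

(c) Put $y=(s_0,0,\dots,0,s_1/(QR))$ and $h_i=g_i^{\mathsf T}A_G^{-1}y$. Then $\sum_ih_ig_i=y$, which gives both equations. The bound follows from (a). □

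To control cuts, we measure how far an integer vector $\alpha$ is from an affine function of the weights on $G$:
$$\operatorname{dist}_G(\alpha)=\min_{\lambda,\mu\in\mathbb R}\sum_{i\in G}|\alpha_i-\lambda u_i-\mu|.$$
By linear programming duality,
$$\operatorname{dist}_G(\alpha)=\max\Big\{\alpha\cdot h:\ h\in[-1,1]^G,\ \sum_ih_i=\sum_ih_iu_i=0\Big\}.\tag{3}$$

**Lemma 5.** *Let $G$ be a set of at least $0.55N$ regular items and let $\alpha\in\mathbb Z^G$.*

*(a) If $\operatorname{dist}_G(\alpha)\le\omega$, there are integers $\lambda_0,\mu_0$ such that $\alpha_i=\lambda_0u_i+\mu_0$ for all but at most $4\omega$ items of $G$.*

*(b) If $\operatorname{dist}_G(\alpha)\le8\sqrt n$ and all $|\alpha_i|\le\sqrt n$, then $\alpha$ is constant on all but at most $32\sqrt n$ items of $G$.*

**Proof.** Let $\lambda,\mu$ attain the minimum, and put $e_i=\alpha_i-\lambda u_i-\mu$. Let $G_0\subseteq G$ consist of at least $0.55m$ items of one type. We first show that
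$$\lambda=\lambda_0+\tau/Q\quad\text{with }\lambda_0\in\mathbb Z\text{ and }|\tau|\le\beta,\tag{4}$$
where $\lambda_0=0$ in case (b).

In case (a), fix $j$. Pair the items that differ only in $v_j$, matching 0 with 1 and 2 with 3. At least $N/2-0.45N=N/20$ pairs lie in $G$. Each such pair $i,i'$ gives $\|\lambda Q_j\|\le|e_i|+|e_{i'}|$, so $\|\lambda Q_j\|\le20\omega/N$. Multiplying by $q_j$ shows that $\lambda Q$ lies within $120\omega/D=\beta$ of a multiple of $q_j$. The integer nearest to $\lambda Q$ is thus divisible by every $q_j$, which proves (4).

In case (b), put $\tau=\lambda Q$. On $G_0$ we have $|\tau a_\ell+\mu'|=|\alpha_i-e_i|\le9\sqrt n$ with a common $\mu'$. If $|\tau|>\beta$, then at least $0.55m$ offsets lie within $9\sqrt n/\beta<\beta R$ of one point. This contradicts Lemma 3 with $1/R$ in place of $\tau$.

In both cases, (4) gives $|e_i|\ge\|\tau a_\ell+\mu''\|$ on $G_0$ with a common $\mu''$. Lemma 3 yields
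$$0.35\,m\beta\min\{1,R|\tau|\}\le\operatorname{dist}_G(\alpha)=O(\sqrt n).$$
Hence $R|\tau|\le1/8$, and so $|\tau u_i/Q|\le1/8$ for all $i$. All but at most $4\operatorname{dist}_G(\alpha)$ items have $|e_i|\le1/4$. For these items, the integers $\alpha_i-\lambda_0u_i=\mu+\tau u_i/Q+e_i$ lie within $3/8$ of $\mu$, so they are equal. □

### 5.4. States that cannot be fathomed

We show that a state survives if enough items are free and the fixed items were chosen in a balanced way. The induction over nested sets of fractional points follows the usual pattern for rank lower bounds (Chvátal, Cook, & Hartmann, 1989).

**Lemma 6.** *There is a constant $\gamma>0$ with the following property. Let $F$ contain at most $0.4N$ regular items. Let $x\in\{0,1\}^F$ vanish on the fillers, have weight $W$, and satisfy*
$$\Big|\sum_{i\in F\text{ regular}}\Big(x_i-\frac12\Big)g_i\Big|\le\gamma n.$$
*Then $K_r(F,W,W)\ne\emptyset$.*

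**Proof.** We extend points on the free items by $x$, and coefficient vectors by zero. Call $y\in[0,1]^n$ *exact* if it agrees with $x$ on $F$, vanishes on the fillers, and satisfies
$$\sum_{i\text{ regular}}y_i=k,\qquad\sum_{i\text{ regular}}u_iy_i=t.\tag{5}$$
An exact point has weight and profit $c$, and $c\ge z^*+1$ by Lemma 2.

For $0\le j\le r$, let $Y_j$ consist of the exact points $y$ that have a *witness*. This is a set $G$ of at least $0.55N+4\omega j$ free regular items such that $y$ is integral outside $G$ and
$$|y_i-1/2|\le1/4-j/\omega\qquad(i\in G).$$
Clearly $Y_{j+1}\subseteq Y_j$. We prove that $Y_r\ne\emptyset$ and that $Y_j\subseteq K_j$ for all $j\le r$.

*Step 1: $Y_r\ne\emptyset$.* Give the value $1/2$ to all free regular items, of which there are at least $0.6N$. The errors in (5) are $O(\gamma n)$ and $O((\gamma n+1)QR)$, since $|t-U/2|\le dQ/2$. By Lemma 4(c), they can be repaired by changing each free regular coordinate by $O(\gamma+1/n)$. For small $\gamma$ this is at most $1/10$, which is less than $1/4-r/\omega$.

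*Step 2: two operations.* Let $y\in Y_0$ have witness $G$, and let $E\subseteq G$ have size $O(\sqrt n)$. Replace the coordinates in $E$ by random 0–1 values with means $y_i$. Then repair (5) on $G\setminus E$ by Lemma 4(c). The repair is linear, so it has mean zero. Thus $y$ is a convex combination of exact points that are integral outside $G\setminus E$ and differ from $y$ by $O(n^{-1/2})$ on $G\setminus E$. We call this *decomposing along $E$*.

Next let $y'$ be exact and integral outside a set $G'$ of free regular items, and let all $|\alpha_i|\le\sqrt n$. Maximize $\alpha$ over the exact points that agree with $y'$ outside $G'$. An optimal vertex has at most two fractional coordinates. If it has any, there are two and their sum is 1. Set the lighter of these items to 1 and the other to 0. This *rounding* gives a feasible 0–1 vector $x'$ with $k$ items. It agrees with $y'$ outside $G'$, and
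$$\alpha\cdot x'\ge\alpha\cdot y'-2\sqrt n.$$

*Step 3: $Y_0\subseteq K_0$.* Let $y\in Y_0$ have witness $G$. Let $\alpha\cdot x'\le\alpha_0$ hold for all completions $x'$, with integers $|\alpha_i|\le\sqrt n$.

If $\operatorname{dist}_G(\alpha)>8\sqrt n$, take an optimal $h$ in (3). The point $y+h/4$ is exact, and rounding it gives $\alpha_0\ge\alpha\cdot x'\ge\alpha\cdot y$.

Otherwise, decompose $y$ along the exceptional set $E$ of Lemma 5(b). Round each resulting point $y'$ with $G'=G\setminus E$. Since $\alpha$ is constant on $G'$ and rounding preserves the sum of the coordinates, $\alpha\cdot y'=\alpha\cdot x'\le\alpha_0$. By convexity, $\alpha\cdot y\le\alpha_0$.

*Step 4: if $j<r$ and $Y_j\subseteq K_j$, then $Y_{j+1}\subseteq K_{j+1}$.* Let $y\in Y_{j+1}$ have witness $G$, and let $(\alpha,\alpha_0)$ be integer. Since $y\in K_j$, we may assume $\alpha_0<\alpha\cdot y<\alpha_0+1$.

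If $\operatorname{dist}_G(\alpha)>\omega$, take an optimal $h$ in (3). The points $y\pm h/\omega$ belong to $Y_j$ and have midpoint $y$. They satisfy the two sides of the split, because $\alpha\cdot h/\omega>1$.

Otherwise, decompose $y$ along the exceptional set $E$ of Lemma 5(a). Each resulting point $y'$ belongs to $Y_j$, with witness $G\setminus E$. On this set $\alpha_i=\lambda_0u_i+\mu_0$, and outside it $y'$ is integral. By (5), $\alpha\cdot y'$ differs from $\lambda_0t+\mu_0k$ by an integer. It is therefore an integer, and $y'$ satisfies one side of the split. □

### 5.5. The number of states

It remains to show that the surviving states are numerous. As in lower bounds for read-once branching programs, we follow a random path and show that no state in its middle part is likely to be visited. Randomizing the bias of the path is what gives the exact order of magnitude.

**Theorem 3.** *For every $r\ge0$ there are constants $C,\delta,\kappa_0>0$ such that the following holds for all sufficiently large $n$. Let $\Gamma$ and $c_0$ be integers with $n^C\le\Gamma\le2^{\delta n}$ and $c_0\ge n\Gamma$. Then there is an instance with $n$ items, $p=w$ and $c_0-n<c\le c_0$ in which*

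1. *every IMS has value at least $c-\Gamma$, so that $\Delta\le\Gamma$;*
2. *every certificate of rank $r$ has at least $\kappa_0n^2\Gamma$ states.*

**Proof.** Take $C=d+4$ and run the generator with
$$R=\Big\lfloor\frac{\Gamma}{(4^d+1)NQ}\Big\rfloor,\qquad M=\Big\lfloor\frac{c_0-t}k\Big\rfloor,$$
using offsets that satisfy Lemma 3. Since $NQ\le n^{d+1}$, we have $n^2\le R\le2^{\delta n}$ and $R=\Omega(\Gamma/n^{d+1})$. Also $(f+1)U\le\Gamma<M$ and $c_0-k<c\le c_0$. The first claim follows from Lemma 2.

Consider a certificate of rank $r$. Every state has $W=P$, so no state is dominated.

*A random path.* Draw $\zeta$ uniformly from a ball around the origin of $\mathbb R^{d+2}$. Its radius is a constant, small enough that $|\zeta\cdot g_i|\le1/4$ for all $i$ and $|A_G\zeta|\le\gamma n/2$ for all $G$. Given $\zeta$, draw independent 0–1 values $x_i$ with means $1/2+\zeta\cdot g_i$ for the regular items. Set $x_i=0$ for the fillers. Starting from $(\emptyset,0,0)$, follow the branches selected by $x$ until a fathomed state is reached.

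At a state whose set of fixed regular items is $G$, put
$$X=\sum_{i\in G}\Big(x_i-\frac12\Big)g_i-A_G\zeta.$$
Given $\zeta$, this is a martingale along the path, because each branching item is determined by earlier answers and has not been queried before. At the end of the path, $\mathbb E|X|^2\le Bn/4$. By Doob's maximal inequality, with probability at least $3/4$ we have $|X|\le\sqrt{Bn}$ throughout. Call this event *typical*.

In the typical event, Lemma 6 shows that the path does not end while $|G|\le0.4N$. It therefore visits $\Omega(n)$ distinct states with $|G|\ge N/3$.

*The probability of one state.* Fix a state $(F,W,W)$ whose set $G$ of fixed regular items has $|G|\ge N/3$. If the path visits it, then
$$M\sum_{i\in G}x_i+\sum_{i\in G}x_iu_i=W.$$
Since $U<M$, this determines both sums. Reducing the second sum modulo $q_j$ determines $\sum_{i=(\ell,v)\in G}x_iv_j$ modulo $q_j$. That number lies in $[0,3N]$, so it has at most $D+1$ possible values. Once these $d$ numbers are chosen, the sum of the selected offsets is determined. Hence $\sum_{i\in G}x_ib_i$ has at most $(D+1)^d=O(1)$ possible values.

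Fix one of them. It determines $\sum_{i\in G}x_ig_i$. By Lemma 4(a), the condition $|X|\le\sqrt{Bn}$ then confines $\zeta$ to a ball of radius $O(n^{-1/2})$, which has probability $O(n^{-(d+2)/2})$. For each $\zeta$, the chosen value has probability $O(n^{-(d+2)/2}/R)$ by Lemma 4(b). The probability that the typical event occurs and the path visits this state is therefore $O(n^{-(d+2)}/R)$.

These probabilities sum to $\Omega(n)$ over the states of the certificate with $|G|\ge N/3$. The number of such states is thus $\Omega(n^{d+3}R)=\Omega(n^2\Gamma)$. □

We can now answer the question of the introduction. Consider the instances with $n$ items and $z^*\le Z$ in which every IMS has value at least $(1-\rho)z^*$. Let $H_r(n,Z,\rho)$ be the maximum, over these instances, of the size of a smallest certificate of rank $r$.

**Corollary 1.** *Fix $r$ and let $n$ be sufficiently large. If $Z$ is an integer, $0<\rho\le1$ and $4n^C\le Z\min\{\rho,1/n\}\le2^{\delta n}$, then*
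$$H_r(n,Z,\rho)=\Theta\big(nZ\min\{1,n\rho\}\big).$$

**Proof.** Theorem 1 gives the upper bound, since $\Delta\le\rho Z$. For the lower bound, apply Theorem 3 with $c_0=Z$ and $\Gamma=\lfloor\frac12Z\min\{\rho,1/n\}\rfloor$. Then $Z\ge z^*\ge Z-n-\Gamma\ge Z/2$, so $\Delta\le\rho Z/2\le\rho z^*$. □

Two choices of parameters are worth noting. Taking $\Gamma=n^C$ and $c_0=2n\Gamma$ gives instances with $O(\log n)$-digit coefficients and ratio at least $1-1/n$ that need $\Omega(nc)$ states. Taking $\Gamma=\lfloor2^{\delta n}\rfloor$ and letting $c_0$ grow gives instances that need exponentially many states, with a ratio arbitrarily close to 1.

## 6. A numerical example

For weaker bounds, one parity condition can replace the $d$ congruences, and the constants become moderate. A *basic certificate* is defined as in Definition 1, except that a state is fathomed only if no vector $x$ on the free items, with entries in $[0,1]$, satisfies all of the following:

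- the capacity constraint, with the residual capacity rounded down to a multiple of the greatest common divisor of the free weights;
- $P+p\cdot x\ge z^*+1$;
- $\sum_ix_i$ is at most the largest number of free items that fit, and at least the smallest number of free items whose profit exceeds $z^*-P$.

Let $R$ be a prime between $2^{36}$ and $2^{37}$, and draw $a_1,\dots,a_{4000}$ independently and uniformly from $\{0,\dots,R-1\}$. Put $u_i=2a_i$, $U=\sum_iu_i$ and $M=2^{51}+1$. Let $t$ be an odd integer nearest to $U/2$. Take 4000 regular items of weight $M+u_i$ and one filler of weight $M-U$, with $p=w$ and $c=2000M+t$. The total weight is $4001M<2^{63}$.

**Theorem 4.** *With probability at least $0.999$, every IMS of this instance is within $0.04\%$ of the optimum, and every basic certificate has more than $3\cdot10^{14}$ states.*

**Proof.** We use two properties of the numbers $a_i$.

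(i) For all $\theta\in\{1,\dots,R-1\}$ and all real $\mu$, at most 1150 indices satisfy $\|\theta a_i/R+\mu\|\le0.1$.

(ii) No odd prime up to $R$ divides 2000 of the regular weights.

For (i), it suffices to consider $R$ cyclic intervals of $\lfloor R/5\rfloor+1$ residues for each $\theta$. By Hoeffding's inequality, (i) or (ii) fails with probability at most
$$R^2e^{-2\cdot349^2/4000}+Re^{-2\cdot666^2/4000}<0.001.$$
Assume that both hold. The regular weights are odd, and a prime above $R$ divides two of them only if they are equal. Hence any 2000 of them have greatest common divisor 1.

Since $U<2^{50}$, the first paragraph of the proof of Lemma 2 applies with $f=1$. It gives $\Delta\le U+t<0.76M$ and $z^*>1999M$, which proves the first claim. A set of weight $c$ would consist of 2000 regular items whose $u_i$ sum to the odd number $t$. Thus $z^*<c$.

Follow the path given by fair independent bits on the regular items and 0 on the filler. Let $G$ be the set of fixed regular items, and put
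$$\bar a_i=\frac{a_i}R-\frac12,\qquad s_0=\sum_{i\in G}\Big(x_i-\frac12\Big),\qquad s_1=\sum_{i\in G}\Big(x_i-\frac12\Big)\bar a_i.$$
The martingale $(s_0/2,s_1)$, stopped when $|G|=2000$, has second moment at most 250. With probability at least $1/2$, it satisfies $|s_0|/2+|s_1|\le\sqrt{1000}<31.7$ until then.

In this event, consider a state on the path with $|G|<2000$. Take the 400 lightest and the 400 heaviest free regular items. At least 1200 items lie between these groups. By (i) with $\theta=1$, the group means $\bar a_-$ and $\bar a_+$ of $\bar a_i$ differ by more than $1/5$. The system
$$h_-+h_+=-s_0,\qquad h_-\bar a_-+h_+\bar a_+=-s_1+\frac{t-U/2}{2R}$$
therefore has a solution with $|h_\pm|\le160$.

Give all free regular items the value $1/2$, and add $h_-/400$ and $h_+/400$ to the members of the two groups. Together with the fixed items, this point of the unit cube has cardinality 2000 and weight $c$. Its cardinality on the free items is an integer, so that many lightest free items fit, and that many heaviest ones have profit at least $c-W$. Both cardinality constraints hold, and the state is not fathomed. Hence the path visits at least 201 states with $1800\le|G|\le2000$.

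A visit to a given such state determines $\sum_{i\in G}x_i$ and $\sum_{i\in G}x_ia_i$. By Fourier inversion on $\mathbb Z\times\mathbb Z_R$, its probability is at most
$$\frac1R\sqrt{\frac2{1800\pi}}+\cos^{650}\frac\pi{10}<\frac{0.0189+0.001}R<\frac1{50R}.$$
The first term bounds the contribution of $\theta=0$ by the largest binomial probability. The second bounds all other frequencies by (i), since $1800-1150=650$. The certificate therefore has more than $\frac{201}2\cdot50R>3\cdot10^{14}$ states. □

## 7. Conclusions and further work

For certificates of fixed rank, and in the range of Corollary 1, the relation between near-optimal IMSs and worst-case hardness is now determined up to a constant factor. The relative gap can be reduced to order $1/n$ without any loss of hardness. Below that threshold, the number of states needed in the worst case falls in proportion to the gap. Dynamic programming in order of decreasing weight attains this bound.

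Several questions remain. Theorem 3 is asymptotic, and we have not tested the instances of Section 6 on existing solvers. It would be useful to have instances of moderate size that provably resist split cuts. It is also open whether the lower bound survives cuts of unbounded rank when each cut is counted, and whether algorithms outside our model can improve on $n^2\Delta$ for arbitrary profits.
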